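# Short Proofs for Full Conditional Measures on Finite Spaces: Graphoids, Factorization and D-separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and Seidenfeld showed that, for full conditional measures on a finite space, D-separation is sound for *full bases*. These are ordered lists of judgements that assume contraction for each new nondeterministic variable. We prove this theorem, deterministic nodes included, by coloring the graph once and carrying a single independence statement through its nodes. We also give short, self-contained proofs of their other principal results: the graphoid properties of h-independence and full independence, and the factorization that characterizes full independence. Each of these two results has a clause that is false if read literally. We prove the reading that the original argument uses, and give counterexamples to the literal one.

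**Keywords:** full conditional measures, null events, graphoids, Bayesian networks, D-separation.

## 1 Introduction

When conditioning on null events is allowed, independence can be defined in several inequivalent ways. Cozman and Seidenfeld [4] study a conditional form of Hammond's independence [10] and a stronger concept, full independence. Working on finite spaces, they obtain three principal results:

- which graphoid properties these concepts satisfy (their Theorems 1 and 2);
- the form of a measure under full independence (their Theorem 3);
- the soundness of D-separation for full bases (their Theorems 4 and 5).

We take the last as the main theorem, since it builds on the first and has much the longest proof. We prove all three from the definitions.

The soundness proof in [4] follows Verma and Pearl [15] and Geiger et al. [9]. It removes the last node and distinguishes three positions for that node in the query. It derives new separation statements along the way, quotes weak transitivity of D-separation, and treats deterministic nodes by a separate calculation. Our proof consults the separation hypothesis once, to color the nodes. After that it repeats one step, wherever the node occurs in the query.

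The graphical ingredients are known. Lauritzen et al. [12] gave a simple proof for ordinary independence by separating the moral graph of an ancestral set, and they showed separately that their criterion agrees with d-separation. Shachter [13] extended that criterion to deterministic nodes by rewiring the graph. Darwiche [6] tests d-separation by pruning nodes and erasing the edges that leave the conditioning set; Fritz and Klingler [8] use a similar test. We take the ancestral set and its division into two sides from [12], and the pruning from [6]. The rerouting of a trail at a collider is also a standard device. Our contribution is to combine these ideas into an argument that needs neither moralization nor rewiring, and that uses only the instances of contraction granted by a full basis.

For the graphoid properties, we treat probabilities and layer levels together, in the spirit of Wilson's generalized conditional probabilities [16]. Two small tables supply all the failures. For the factorization, one displayed calculation replaces the case analysis in [4]. The subject is taken up again in [3, 5], which we have not been able to consult; our comparisons are with the 2007 text.

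Sections 2 and 3 fix the notation. Section 4 proves the graphoid and factorization theorems, and Section 5 proves soundness. Appendix A contains the failures of graphoid properties. Appendix B explains the two clauses that we state differently from [4].

## 2 Full Conditional Measures

Throughout, $\Omega$ is finite. A *full conditional measure* [7, 11] assigns to each nonempty event $E$ a probability measure $P(\cdot|E)$ with $P(E|E)=1$, subject to

$$P(A\cap B|E)=P(A|B\cap E)\,P(B|E)\qquad\text{when } B\cap E\neq\emptyset .$$

Let $L_0$ be the support of $P(\cdot|\Omega)$, let $L_1$ be the support of $P(\cdot|\Omega\setminus L_0)$, and so on. These are the *layers* of $P$. The *layer level* $\circ(A)$ is the least $i$ such that $A$ meets $L_i$, with $\circ(\emptyset)=\infty$. For nonempty $E$, put $\circ(A|E)=\circ(A\cap E)-\circ(E)$ [2]. Then

$$\circ(A\cup B)=\min(\circ(A),\circ(B)),\qquad P(A|E)>0\iff \circ(A|E)=0. \tag{1}$$

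For the second fact, let $i=\circ(E)$ and $F=\bigcup_{j\ge i}L_j$. We have $P(A|E)=P(A\cap E|F)/P(E|F)$, which is positive exactly when $A\cap E$ meets $L_i$.

Conversely, an ordered partition with a strictly positive distribution on each cell defines a full conditional measure: to condition on $E$, use the first cell that meets $E$. In tables, $\lfloor p\rfloor_i$ denotes probability $p$ within layer $i$, and the brackets are omitted for $i=0$.

From now on, $\kappa$ stands for either $P$ or $\circ$.

**Lemma 1** *If a nonempty event $E$ is the disjoint union of nonempty events $E_j$, and $\kappa(B|E_j)=c$ for every $j$, then $\kappa(B|E)=c$.*

*Proof.* For $P$, use $P(B|E)=\sum_jP(B|E_j)P(E_j|E)$. For $\circ$, use $\circ(B\cap E)=\min_j(c+\circ(E_j))=c+\circ(E)$. □

The letters $W,X,Y,Z$ denote variables or sets of variables; an empty set of variables is a constant. We write $x$ for the event $\{X=x\}$, and commas denote intersections. Conditioning events are always required to be nonempty. Two events are *compatible* if they intersect. Variables $W$ and $Y$ are *logically independent on* $E$ if the pairs $(w,y)$ compatible with $E$ form a Cartesian product.

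## 3 Graphoids

We consider the following properties of a three-place relation.

**Symmetry:** $(X\perp Y|Z)\Rightarrow(Y\perp X|Z)$

**Redundancy:** $(X\perp Y|X)$

**Decomposition:** $(X\perp (W,Y)|Z)\Rightarrow(X\perp Y|Z)$

**Weak union:** $(X\perp (W,Y)|Z)\Rightarrow(X\perp W|Y,Z)$

**Contraction:** $(X\perp Y|Z)\ \&\ (X\perp W|Y,Z)\Rightarrow(X\perp (W,Y)|Z)$

**Intersection:** $(X\perp W|Y,Z)\ \&\ (X\perp Y|W,Z)\Rightarrow(X\perp (W,Y)|Z)$

If the relation is not symmetric, each statement in the last five properties can be read in either direction. The *direct* version is the one displayed. The *reverse* version turns every statement around. We call all other versions *mixed*.

## 4 Full irrelevance and independence

**Definition 1** *$X$ is $\kappa$-irrelevant to $Y$ given $Z$ if*

$$\kappa(B|A,D,z)=\kappa(B|D,z) \tag{2}$$

*for all values $z$, all events $A$ defined by $X$, and all events $B,D$ defined by $Y$, such that $A\cap D\cap z\ne\emptyset$. We speak of* h-irrelevance *when (2) holds for $P$, and of* full irrelevance (FIR) *when it holds for both $P$ and $\circ$. Irrelevance in both directions is called* h-independence *or* full independence (FIN), *respectively.*

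These are the concepts of [4, Definitions 6–8], where full irrelevance is written in terms of single values. To see this, note that Lemma 1 allows us to take $A=x$ in (2), and for $P$ additivity allows us to take $B=y$. For $\circ$, condition (2) is equivalent to the condition on levels in [4], namely

$$\circ(x,y|z)=\circ(x|z)+\circ(y|z)\qquad\text{for all } x,y \text{ and all nonempty } z. \tag{3}$$

Indeed, (3) is the case $A=x$, $B=y$, $D=\Omega$ of (2), and it reads $\infty=\infty$ when $x\cap z=\emptyset$. Conversely, taking minima in (3) gives $\circ(A,D|z)=\circ(A|z)+\circ(D|z)$. Subtracting this from the same identity for $B\cap D$ gives (2). Condition (3) is also Spohn's independence for ranking functions [14].

**Lemma 2** *Suppose $X$ is $\kappa$-irrelevant to $Y$ given $Z$.*

*(a) If $X'$ is a function of $(X,Z)$ and $Y'$ is a function of $(Y,Z)$, then $X'$ is $\kappa$-irrelevant to $Y'$ given $Z$.*

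*(b) If $V$ is a function of $X$, or a function of $Y$, then $X$ is $\kappa$-irrelevant to $Y$ given $(V,Z)$.*

*Proof.* Condition (2) says that $\kappa(B|A,D,z)$ does not depend on $A$. For (a), within $z$ every event defined by $X'$ coincides with one defined by $X$, and likewise for $Y'$ and $Y$. For (b), absorb $\{V=v\}$ into $A$ or into $D$. □

**Theorem 1** ([4, Theorems 1 and 2]) *Both h-irrelevance and full irrelevance satisfy direct and reverse redundancy, decomposition and weak union, as well as reverse contraction. Reverse intersection holds*

- *for full irrelevance, if $W$ and $Y$ are logically independent on each event $z$;*
- *for h-irrelevance, if they are logically independent on each event $D\cap z$ with $D$ defined by $X$.*

*Symmetry and all remaining versions of these properties fail for both concepts. H-independence and full independence satisfy symmetry, redundancy, decomposition and weak union, and fail contraction and intersection.*

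*Proof.* Decomposition and weak union, in both directions, follow from Lemma 2. Irrelevance to or from a constant always holds, so Lemma 2(a) also gives both forms of redundancy. The positive claims for the two symmetric concepts follow.

Now let $B,D$ be defined by $X$. The premises of reverse contraction give

$$\kappa(B|w,y,D,z)=\kappa(B|y,D,z)=\kappa(B|D,z),$$

which is its conclusion.

The premises of reverse intersection say that $\kappa(B|w,y,D,z)$ is unchanged if either $w$ or $y$ alone is changed. If the pairs compatible with $D\cap z$ form a product, this quantity is therefore constant, and by Lemma 1 it equals $\kappa(B|D,z)$. This settles h-irrelevance.

For full irrelevance, first use this argument with $\kappa=\circ$ and $D=\Omega$, obtaining $\circ(x|w,y,z)=\circ(x|z)$. Thus each $x$ compatible with $z$ is compatible with every nonempty event $w\cap y\cap z$. Every nonempty $D\cap z$ then admits the same pairs $(w,y)$ as $z$, so the argument applies to all $D$ and both choices of $\kappa$.

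The failures are shown in Appendix A. □

Given $z$, group the values of $X$ compatible with $z$ according to $\circ(x|z)$. Each group, viewed as an event defined by $X$, is a *layer of $X$ given $z$*.

**Theorem 2** ([4, Theorem 3]) *$X$ and $Y$ are fully independent given $Z$ iff (3) holds and*

$$P(x,y|L,M,z)=P(x|L,z)\,P(y|M,z) \tag{4}$$

*for every nonempty $z$, all layers $L$ of $X$ and $M$ of $Y$ given $z$, and all values $x$ in $L$ and $y$ in $M$.*

*Proof.* Both sides of the equivalence include (3), so assume it. Fix $z$, discard the values incompatible with it, and suppress it in the notation. By (3), every pair $(x,y)$ is possible.

Full independence gives $P(x,y|L,M)=P(x|y,L)\,P(y|L,M)=P(x|L)\,P(y|M)$.

Conversely, take $A,B,D$ as in (2). Let $L$ be the first layer of $X$ that meets $A$, and let $M$ be the first layer of $Y$ that meets $D$. By (3), the pairs of least level in $A\times D$ are those that lie in $L\times M$. Hence (1) gives $P(L,M|A,D)=P(M|D)=1$, and also $P(A|L)>0$ and $P(D|M)>0$. The product rule and (4), summed over values, now yield

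$$P(B|A,D)=\frac{P(A,B,D|L,M)}{P(A,D|L,M)}=\frac{P(A|L)\,P(B,D|M)}{P(A|L)\,P(D|M)}=P(B|D).$$

The same calculation applies with $X$ and $Y$ exchanged. □

## 5 Bayesian networks with full conditional measures

Order the variables as $X_1,\dots,X_n$, and put $U_i=\{X_1,\dots,X_{i-1}\}$. Choose *parents* $\Pi_i\subseteq U_i$ for each $X_i$, and let $\mathcal G$ be the graph with an edge from each member of $\Pi_i$ to $X_i$.

**Definition 2** *A* full basis *states, for each $i$, one of two things. Either $X_i$ is a function of $\Pi_i$, in which case $X_i$ is called* deterministic, *or*

$$(X_i\ \mathrm{FIN}\ U_i\setminus\Pi_i\mid\Pi_i) \tag{5}$$

*and, for all disjoint $R,B,C\subseteq U_i$,*

$$(R\ \mathrm{FIN}\ B\mid C)\ \&\ (X_i\ \mathrm{FIN}\ B\mid R,C)\ \Rightarrow\ ((X_i,R)\ \mathrm{FIN}\ B\mid C). \tag{6}$$

A node is *determined by* $Z$ if it belongs to $Z$, or if it is deterministic and all its parents are determined by $Z$. By induction along the ordering, such a node is a function of $Z$.

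A *trail* is a path without repeated nodes whose edges may be traversed in either direction. A *collider* is an interior node at which both trail edges point inward. A node of the trail, possibly an endpoint, is *tail-to-tail* if all its trail edges point outward.

**Definition 3** ([9]) *A trail is* activated *by $Z$ if*

*(a) each collider is in $Z$ or has a descendant in $Z$;*

*(b) no other node of the trail is in $Z$;*

*(c) no tail-to-tail node is determined by $Z$.*

*For disjoint $X,Y,Z$, the set $Z$* D-separates *$X$ and $Y$ if it activates no trail between them.*

**Theorem 3** ([4, Theorem 4]) *Suppose $P$ satisfies a full basis with graph $\mathcal G$. If $Z$ D-separates $X$ and $Y$ in $\mathcal G$, then $(X\ \mathrm{FIN}\ Y\mid Z)$.*

*Proof.* Keep only the nodes of $X\cup Y\cup Z$ and their ancestors. Let $Z^*$ consist of the kept nodes determined by $Z$. Erase every edge leaving $Z^*$, and call the resulting graph $\mathcal H$.

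*No trail of $\mathcal H$ joins $X$ to $Y$.* Otherwise, choose such a trail $\pi$ with the fewest colliders. Its endpoints are outside $Z$, and any node with an outgoing edge in $\mathcal H$ is outside $Z^*$. So $\pi$ satisfies (b) and (c), and must violate (a): some collider $V$ is neither in $Z$ nor an ancestor of $Z$. Since $V$ was kept, a directed path $\delta$ of $\mathcal G$, possibly of length zero, leads from $V$ to $X\cup Y$ and avoids $Z$. Say it ends in $X$.

A node outside $Z$ with an incoming edge in $\mathcal H$ has a parent outside $Z^*$. It is therefore outside $Z^*$ itself, and none of its edges to kept nodes is erased. Applying this along $\delta$, starting at $V$, shows that $\delta$ lies in $\mathcal H$.

Traverse $\pi$ from $X$ to $Y$, and let $V'$ be its last node on $\delta$. Follow $\delta$ backward from $X$ to $V'$, and then follow $\pi$ to $Y$. This is a trail of $\mathcal H$ whose colliders are those of $\pi$ strictly after $V'$. They do not include $V$, which contradicts the choice of $\pi$.

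*Carrying independence through the nodes.* Color red the nodes in components of $\mathcal H$ that meet $X$, and color the other kept nodes blue. Then $X$ is red and $Y$ is blue. Each parent in $\mathcal G$ of a kept node either has that node's color or belongs to $Z^*$.

Visit the kept nodes in order. Among those already visited, let $C$ contain the members of $Z^*$, let $R$ contain the other red nodes, and let $B$ contain the other blue nodes. We maintain

$$(R\ \mathrm{FIN}\ B\mid C), \tag{7}$$

which holds at the start, when all three sets are empty. By symmetry, assume the next node $X_i$ is red, so that $\Pi_i\subseteq R\cup C$. Then

$$((X_i,R)\ \mathrm{FIN}\ B\mid C). \tag{8}$$

For deterministic $X_i$, this follows from (7) by Lemma 2(a). Otherwise, decomposition and weak union turn (5) into $(X_i\ \mathrm{FIN}\ B\mid R,C)$, and (6) applies. If $X_i\notin Z^*$, then (8) is the new instance of (7). If $X_i\in Z^*$, weak union moves $X_i$ into the conditioning set, again giving (7).

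At the end $C=Z^*$, which induces the same partition of $\Omega$ as $Z$. Hence $(R\ \mathrm{FIN}\ B\mid Z)$. Since $X\subseteq R\cup Z^*$ and $Y\subseteq B\cup Z^*$, Lemma 2(a) gives $(X\ \mathrm{FIN}\ Y\mid Z)$. □

**Corollary 1** ([4, Theorem 5]) *Theorem 3 remains true if (6) is replaced by*

$$(B\ \mathrm{FIR}\ R\mid C)\ \&\ (B\ \mathrm{FIR}\ X_i\mid R,C)\ \Rightarrow\ (B\ \mathrm{FIR}\ (X_i,R)\mid C).$$

*Proof.* This implication supplies one direction of the conclusion of (6). Reverse contraction supplies the other. □

Both proofs apply unchanged if h-irrelevance and h-independence replace the full concepts in the hypotheses and the conclusion.

## 6 Conclusion

For full conditional measures on finite spaces, we have given:

- a proof that D-separation is sound for full bases, using one coloring and one invariant (Theorem 3);
- a proof of the factorization theorem, with additivity of levels required for all pairs of values (Theorem 2);
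- a common proof of the graphoid properties of Hammond's and the full concepts, with the hypothesis for reverse intersection made explicit (Theorem 1).

The soundness proof also shows how little contraction a given query needs: at most one instance of (6) for each nondeterministic node among the query variables and their ancestors.

## A Counterexamples to graphoid properties

Suppose (3) holds and, for each $z$, the values of $Y$ compatible with $z$ have distinct levels $\circ(y|z)$. Then $X$ is fully irrelevant to $Y$ given $Z$. Indeed, by (1), both $P(\cdot|A,D,z)$ and $P(\cdot|D,z)$ concentrate on the value of least level in $D$.

In each example below, the premises hold in the full sense and the conclusion fails even for h-irrelevance. Each example thus serves both concepts.

| | $t_0$ | $t_1$ |
|---|---|---|
| $s_0$ | $1/2$ | $1/2$ |
| $s_1$ | $\lfloor 1/3\rfloor_1$ | $\lfloor 2/3\rfloor_1$ |

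Table 1: Failure of symmetry and of all mixed versions (an instance of [4, Table 1]).

In Table 1, $T$ is fully irrelevant to $S$ by the observation above. But $P(t_1|s_1)\ne P(t_1)$, so $S$ is not h-irrelevant to $T$.

Every mixed version has a premise directed against its conclusion. One of $W,Y$ stands opposite $X$ in both that premise and the conclusion. Make the other one constant, and make $Z$ constant. Any second premise is then trivial, and the version asserts symmetry. So Table 1 refutes all mixed versions.

| | $w_0y_0$ | $w_1y_0$ | $w_0y_1$ | $w_1y_1$ |
|---|---|---|---|---|
| $x_0$ | $1$ | $\lfloor 1/3\rfloor_1$ | $\lfloor 1/3\rfloor_1$ | $\lfloor 1/4\rfloor_2$ |
| $x_1$ | $\lfloor 1/3\rfloor_1$ | $\lfloor 1/2\rfloor_2$ | $\lfloor 1/4\rfloor_2$ | $\lfloor 1\rfloor_3$ |

Table 2: Failure of direct contraction and direct intersection.

In Table 2, the variables take values in $\{0,1\}$, and the state $(x,w,y)$ has level $x+w+y$. By the observation, any two variables are fully independent, both unconditionally and given the third. Yet for $D=\{W\ne Y\}$ we have

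$$P(w_1|x_0,D)=1/2,\qquad P(w_1|x_1,D)=2/3.$$

So $X$ is not h-irrelevant to $(W,Y)$. This refutes direct contraction and direct intersection, and also contraction and intersection for both symmetric concepts.

## B Two clauses in the original statements

**Reverse intersection.** Theorems 1 and 2 of [4] ask only for logical independence of $W$ and $Y$. The proof there uses every pair $(w,y)$ together with the conditioning event $D\cap z$, and our Theorem 1 makes this explicit.

Unconditional logical independence is not enough for either concept. Let $W,Y$ be independent fair bits, let $Z=W+Y \bmod 2$, and let $X=W$. The premises hold because $X$ is a function of $(Y,Z)$ and of $(W,Z)$, but the conclusion fails.

For h-irrelevance, the events $D$ matter even when $Z$ is constant. List states as $(x,w,y)$. Let layer 0 be uniform on the four states $(0,w,y)$ with $w,y\in\{0,1\}$, and let layer 1 be uniform on $(1,0,0)$ and $(2,1,1)$. Given $y$ and $D$, the probability concentrates on one value of $X$, regardless of any further compatible information about $W$. The same holds with $W$ and $Y$ exchanged, so the premises hold. But

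$$P(X=1|X\ne0)=1/2,\qquad P(X=1|X\neq 0,W=0)=1.$$

**Additivity of levels.** Read literally, Theorem 3 of [4] imposes (3) only when the layers containing $x$ and $y$ intersect within $z$. Its proof uses (3) for all pairs, as our Theorem 2 does. The two readings agree when $X$ and $Y$ are logically independent on each $z$.

In general the literal reading is false. Take $Z$ constant and three states $(x,y)$: the state $(0,0)$ in layer 0, and $(0,1)$ and $(1,0)$ in layer 1. Each nonempty intersection of a layer of $X$ with a layer of $Y$ is a single state, at which (3) and (4) hold. However, $\circ(Y=1|X=1)=\infty$ while $\circ(Y=1)=1$, so full independence fails.
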